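\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{float}
\usepackage{tikz}
\usepackage{hyperref}
\newcommand{\C}{{\mathcal{C}}}
\newcommand{\N}{{\mathbb{N}}}
\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\journal{}

\begin{document}

\begin{frontmatter}

\title{Short proofs of the inequalities between Spearman's $\rho$ and Spearman's footrule $\phi$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kokol Bukov\v{s}ek and Stopar proved a sharp lower bound and a non-sharp upper bound for Spearman's $\rho$ of a bivariate copula in terms of its footrule $\phi$. Tschimpke, Schreyer and Trutschnig reproved both bounds by means of shuffles. Since then the upper bound has been reduced to one line, whereas the known proofs of the lower bound rely on approximation and on moving mass. We obtain the lower bound, for all copulas at once, from the triangle inequality and the convexity of $z\mapsto\max\{0,z^2-tz\}$. The same argument identifies the unique minimizer for each value of $\phi$. We also give short proofs for the attainable curve of Tschimpke, Schreyer and Trutschnig and for the formula of Ansari and Rockel for the exact upper boundary. For the latter, folding the unit interval replaces the construction of a dual potential.
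\end{abstract}

\begin{keyword}
Copulas \sep Concordance \sep Spearman's footrule \sep Convexity \sep Optimization
\MSC 62H20 \sep 62H05 \sep 60E15
\end{keyword}

\end{frontmatter}

\section{Introduction}

Rank-based measures of association, among them Spearman's $\rho$, Kendall's $\tau$, Gini's $\gamma$ and Spearman's footrule $\phi$, condense the copula of a pair of continuous random variables into a single number (see \cite{Nelsen}). How strongly two such measures $\kappa_1,\kappa_2$ constrain each other is recorded by the set
$$
\Omega_{\kappa_1,\kappa_2}:=\{(\kappa_1(C),\kappa_2(C)): C\in\C\},
$$
with $\C$ standing for the class of bivariate copulas. The set $\Omega_{\tau,\rho}$ was determined in \cite{SPT} and the set $\Omega_{\rho,\gamma}$ in \cite{ARS}. The latter article also lists references for other classical pairs.

This note is concerned with $\Omega_{\phi,\rho}$. Kokol Bukov\v{s}ek and Stopar \cite{KS} showed that every $C\in\C$ satisfies
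\begin{align}\label{main}
\frac{2}{9}\sqrt{3}\,\bigl(1+2\phi(C)\bigr)^{3/2}-1\;\le\;\rho(C)\;\le\;1-\frac23\bigl(1-\phi(C)\bigr)^2,
\end{align}
and that the lower bound is attained for every value of $\phi$. Their proof of the lower bound passes through copulas concentrated on the two diagonals of the unit square. Tschimpke, Schreyer and Trutschnig \cite{TST} gave a second proof of ineq.~\eqref{main}. For the lower bound they approximate by symmetric shuffles, prove a rearrangement inequality in $L_2$, use it to reduce to a special class of permutations, and treat that class by a concavity argument. They also improved a curve $r$, shown in \cite{KS} to lie in $\Omega_{\phi,\rho}$, to a curve $s$.

More recently, Ansari and Rockel \cite{AR} worked with the first two moments of $|U-V|$, where $(U,V)$ has distribution function $C$. They observed that the upper bound in \eqref{main} is then just the Cauchy--Schwarz inequality, and they found the exact upper boundary of $\Omega_{\phi,\rho}$ by constructing optimal couplings together with a matching Kantorovich potential. For the lower boundary they refer to \cite{KS}.

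Our main purpose is to make the lower bound almost as immediate as the upper one. It follows by taking expectations in a single pointwise inequality, ineq.~\eqref{key} below, and no symmetrization, approximation or rearrangement is needed. Our second purpose is a short treatment of the upper boundary, including the result of \cite{TST} on the curve $s$. The bounds themselves and the copulas attaining them are due to the authors named above. To the best of our knowledge, the proofs of Theorem~\ref{ThmLower} and Lemma~\ref{LemFold} are new.

Section~\ref{SecNot} fixes notation and recalls the moment formulas. Sections~\ref{SecUp} and~\ref{SecLow} prove the two halves of ineq.~\eqref{main} and settle when equality holds. Section~\ref{SecExact}, which is not needed for ineq.~\eqref{main}, deals with the curve $s$ and with the exact upper boundary.

\section{Notation and preliminaries}\label{SecNot}

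We write $\lambda$ for the Lebesgue measure and $\Xi_z$ for the Dirac measure at $z$. Given $C\in\C$, the pair $(U,V)$ always has distribution function $C$, so that $U$ and $V$ are uniform on $[0,1]$, and we set
$$
Z:=|U-V|.
$$
Spearman's $\rho$ and Spearman's footrule are defined by
$$
\rho(C)=12\int_0^1\!\!\int_0^1 C(u,v)\,du\,dv-3,\qquad \phi(C)=6\int_0^1C(u,u)\,du-2 .
$$
Both are affine in $C$, hence $\Omega_{\phi,\rho}$ is convex. The following formulas are well known (see, e.g., \cite{AR}).

\begin{Lemma}\label{LemMom}
Every $C\in\C$ satisfies $\phi(C)=1-3\EX Z$ and $\rho(C)=1-6\EX Z^2$.
\end{Lemma}

\begin{proof}
Since $2\max\{U,V\}=U+V+Z$ and $2(1-U)(1-V)=(1-U)^2+(1-V)^2-Z^2$, Fubini's theorem gives
\begin{align*}
\int_0^1C(u,u)\,du&=1-\EX\max\{U,V\}=\tfrac12-\tfrac12\EX Z,\\
\int_0^1\!\!\int_0^1C(u,v)\,du\,dv&=\EX\bigl[(1-U)(1-V)\bigr]=\tfrac13-\tfrac12\EX Z^2. \qedhere
\end{align*}
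\end{proof}

\section{The upper bound via the variance}\label{SecUp}

For completeness we reproduce the argument of \cite[Section 1.2]{AR}.

\begin{Theorem}[\cite{KS}]\label{ThmUpper}
Every $C\in\C$ satisfies $\rho(C)\le 1-\frac23(1-\phi(C))^2$. Equality holds if and only if $Z$ is almost surely constant.
\end{Theorem}

\begin{proof}
By Lemma~\ref{LemMom} we have $1-\frac23(1-\phi(C))^2-\rho(C)=6\Var Z$.
\end{proof}

For the shuffle which translates $n$ intervals of equal length according to a permutation $\pi$, the variable $Z$ takes the values $|i-\pi(i)|/n$. Equality therefore means that $|i-\pi(i)|$ does not depend on $i$. For involutions other than the identity this is the criterion of \cite[Theorem 3.3]{TST}. In particular, swapping $2N$ intervals in adjacent pairs gives $Z=\frac1{2N}$, so the bound is attained when $\phi$ equals
$$
x_N:=1-\frac{3}{2N},\qquad N\in\N .
$$

\section{A short proof for the sharp lower bound}\label{SecLow}

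For $t\in[0,1]$ let $L_t$ be the copula of $(U,V)$, where $U$ is uniform on $[0,1]$ and
$$
V=\begin{cases} U, &\text{if } |2U-1|\le t,\\ 1-U, &\text{if } |2U-1|>t.\end{cases}
$$
These are the extremal copulas found in \cite{KS}.

\begin{Theorem}[\cite{KS}]\label{ThmLower}
Every $C\in\C$ satisfies $\phi(C)\in[-\frac12,1]$ and
\begin{align}\label{lower}
\rho(C)\ge\frac29\sqrt3\,\bigl(1+2\phi(C)\bigr)^{3/2}-1 .
\end{align}
For each value of $\phi$ in $[-\frac12,1]$, equality holds for $L_t$ with $t=\sqrt{(1+2\phi)/3}$.
\end{Theorem}

\begin{proof}
The variables $X:=|2U-1|$ and $Y:=|2V-1|$ are uniform on $[0,1]$, and $Z\le\frac{X+Y}2$ by the triangle inequality. Hence $0\le\EX Z\le\frac12$, and we can choose $t\in[0,1]$ with
$$
\EX Z=\int_t^1 z\,dz=\frac{1-t^2}{2}.
$$
The function $f(z):=\max\{0,z^2-tz\}$ is non-decreasing and convex on $[0,1]$, so
\begin{align}\label{key}
Z^2-tZ\;\le\; f(Z)\;\le\; f\Bigl(\frac{X+Y}{2}\Bigr)\;\le\;\frac{f(X)+f(Y)}{2}.
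\end{align}
Taking expectations gives $\EX Z^2-t\EX Z\le\int_t^1(z^2-tz)\,dz$. By the choice of $t$ the linear terms cancel, which leaves
$$
\EX Z^2\le\int_t^1z^2\,dz=\frac{1-t^3}{3}.
$$
By Lemma~\ref{LemMom} we thus have $1+2\phi(C)=3t^2$ and $\rho(C)\ge 2t^3-1$, which is ineq.~\eqref{lower}.

Under $L_t$ we have $Z=X\mathbf 1_{\{X>t\}}$. Hence $\EX Z=\int_t^1z\,dz$ and $\EX Z^2=\int_t^1z^2\,dz$, so equality holds.
\end{proof}

Ineq.~\eqref{main} and the sharpness of its lower bound are now proved. The same chain of inequalities shows that there are no other minimizers.

\begin{Remark}
Suppose that $C$ attains equality in \eqref{lower}. Then, almost surely, all three inequalities in \eqref{key} are equalities and $\max\{X,Y\}\ne t$. If $\max\{X,Y\}<t$, then $Z<t$ and the first equality forces $Z=0$, that is, $V=U$. If $\max\{X,Y\}>t$, the third equality forces $X=Y$, because $f$ is not affine on any non-degenerate interval reaching beyond $t$. The second equality then gives $f(Z)=f(X)>0$, so $V\neq U$ and hence $V=1-U$. Thus $C=L_t$.
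\end{Remark}

\begin{Remark}
The estimate $\EX f(Z)\le\int_0^1f\,d\lambda$ is an instance of the classical fact that countermonotone pairs maximize the expectation of a convex function of $U-V$ (see \cite{CSS}). The point of the proof is to apply it to the positive part of $z^2-tz$. This function vanishes on $[0,t]$, so it does not distinguish $L_t$ from the countermonotone copula. The variables $X$ and $Y$ also appear in the study of $\Omega_{\rho,\gamma}$ in \cite{ARS}, and integrating a pointwise bound of the form $g(U)+g(V)$ is the elementary half of the duality used in \cite{AR,ARS}.
\end{Remark}

\section{Reaching the exact upper boundary}\label{SecExact}

Throughout this section we fix $N\in\N$ and write
$$
a:=\frac1{2N+2},\qquad b:=\frac1{2N},\qquad w:=b-a=\frac1{2N(N+1)} .
$$
By Lemma~\ref{LemMom}, $\phi(C)\in[x_N,x_{N+1}]$ is equivalent to $\EX Z\in[a,b]$.

\subsection{Attainable points via the distribution of $Z$}

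For $\ell\in\{a,b\}$ and $d\in[0,w]$ let $J\subseteq[a,b]$ be the closed interval of length $d$ having $\ell$ as an endpoint. Consider the probability measure
$$
\nu_{\ell,d}:=\Bigl(1-\frac dw\Bigr)\,\Xi_\ell+\frac1w\,\lambda|_J .
$$
Copulas for which $Z$ has this distribution were constructed in \cite[Section 4]{AR}. For $N=1$ they go back to \cite{KS} (for $\ell=b$) and \cite{TST} (for $\ell=a$). We give a compact description.

\begin{Lemma}[\cite{AR}]\label{LemConstr}
For all $\ell\in\{a,b\}$ and $d\in[0,w]$ there is a copula $C_{\ell,d}$ under which $Z$ has distribution $\nu_{\ell,d}$.
\end{Lemma}

\begin{proof}
To \emph{link} two non-overlapping intervals with weight $p$ means to spread mass $p$ uniformly over the graph of the increasing affine bijection between them, and mass $p$ over the graph of its inverse. In both marginals, each of the two intervals then receives mass $p$, spread uniformly. On the link, $|u-v|$ is uniformly distributed between the distance of the left endpoints and the distance of the right endpoints. Links of weight $0$ are omitted.

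Starting at $0$, we line up blocks $P_0,Q_1,P_1,\dots,Q_N,P_N$ and gaps as follows. Each $P_i$ has length $Nd$, each $Q_i$ has length $(N+1)d$, and each gap has length $g:=\ell(1-d/w)$.
\begin{itemize}
\item If $\ell=b$, there is a gap on either side of every $Q_i$. Here $g+(N+1)d=b$.
\item If $\ell=a$, there is a gap on either side of every $P_i$. Here $g+Nd=a$.
\end{itemize}
In both cases consecutive blocks are separated by exactly one gap. The $1/\ell$ gaps have total length $1-d/w$ and the blocks have total length $d/w$, so together they fill $[0,1]$.

Link the two gaps flanking the same $Q_i$ (if $\ell=b$) or the same $P_i$ (if $\ell=a$) with weight $g$. For $i=1,\dots,N$ link $P_{i-1}$ and $Q_i$ with weight $(N+1-i)d$, and link $Q_i$ and $P_i$ with weight $id$ (see Figure~\ref{Fig}). Then each gap receives mass $g$, each $Q_i$ receives $(N+1)d$, and each $P_i$ receives $id+(N-i)d=Nd$. Hence both marginals are uniform. The links between gaps carry total mass $1-d/w$, and on them $Z=\ell$. On each of the other links, $Z$ is uniform on $[g+Nd,\,g+(N+1)d]=J$.
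\end{proof}

\begin{figure}[H]
\centering
\begin{tikzpicture}[scale=0.23]
\foreach \k in {2,5,8,11,13,16,19,22}{
  \draw[gray,very thin] (\k,0)--(\k,24);
  \draw[gray,very thin] (0,\k)--(24,\k);}
\draw[line width=1] (0,0) rectangle (24,24);
\draw[line width=1] (0,5)--(2,8)--(5,11)--(8,13);
\draw[line width=1] (11,16)--(13,19)--(16,22)--(19,24);
\draw[line width=1] (5,0)--(8,2)--(11,5)--(13,8);
\draw[line width=1] (16,11)--(19,13)--(22,16)--(24,19);
\node[below] at (1,0) {$P_0$};
\node[below] at (6.5,0) {$Q_1$};
\node[below] at (12,0) {$P_1$};
\node[below] at (17.5,0) {$Q_2$};
\node[below] at (23,0) {$P_2$};
\end{tikzpicture}
\caption{Support of $C_{\ell,d}$ for $N=2$, $\ell=\frac14$ and $d=\frac1{24}$. The unlabelled intervals are the gaps.}\label{Fig}
\end{figure}

Under $C_{\ell,d}$ we have $|\EX Z-\ell|=\frac{d^2}{2w}$ and $\EX(Z-\ell)^2=\frac{d^3}{3w}$. Given $x\in[x_N,x_{N+1}]$, put
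\begin{align}\label{param}
m:=\frac{1-x}3,\quad \ell:=\text{a point of $\{a,b\}$ nearest to $m$},\quad d:=\sqrt{2w|m-\ell|}\le w.
\end{align}
Then $\EX Z=m$, so Lemma~\ref{LemMom} gives $\phi(C_{\ell,d})=x$ and $\rho(C_{\ell,d})=\overline\rho(x)$, where
\begin{align}\label{rhobar}
\overline\rho(x):=1-6\ell(2m-\ell)-\frac{4\,|m-\ell|^{3/2}}{\sqrt{N(N+1)}} .
\end{align}
Whenever $x$ allows two choices of $N$ or of $\ell$, both lead to the same measure $\nu_{\ell,d}$. Setting $\overline\rho(1):=1$ we therefore obtain a well-defined function on $[-\frac12,1]$.

We now turn to the functions $r$ of \cite{KS} and $s$ of \cite{TST}. Both equal $2x+\frac12-\frac{\sqrt3}{9}(1+2x)^{3/2}$ on $[-\frac12,-\frac18]$, and $r(1)=s(1)=1$. On $[-\frac18,\frac14]$ they are given by
$$
r(x)=\tfrac43x+\tfrac7{24},\qquad s(x)=x+\tfrac38-\tfrac{\sqrt6}{36}(1-4x)^{3/2}.
$$
On $[x_N,x_{N+1}]$ with $N\ge2$, the graph of $r$ is the chord of the upper bound in \eqref{main}, that is,
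\begin{align}\label{chord}
r(x)=1-6\bigl((a+b)m-ab\bigr),\qquad m=\tfrac{1-x}{3}.
\end{align}
On this interval $s-r$ is the tent function which vanishes at both endpoints and has its peak, of height $\frac1{2N^2(N+1)^3}$, at $z_N:=x_N+\frac3{2N(N+1)^2}$.

\begin{Theorem}[{\cite[Theorem 5.3]{TST}}]\label{ThmS}
The graph of $s$ is contained in $\Omega_{\phi,\rho}$, and $s(x)>r(x)$ for every $x\in(-\frac18,1)\setminus\{x_N:N\ge2\}$.
\end{Theorem}

\begin{proof}
On $[-\frac18,\frac14]$ the function $s-r$ is strictly concave and vanishes at both endpoints, so it is positive in between. On $(x_N,x_{N+1})$ with $N\ge2$ it is positive by definition.

Inserting $N=1$ and $\ell\in\{\frac12,\frac14\}$ in eq.~\eqref{rhobar} shows that $s=\overline\rho$ on $[-\frac12,\frac14]$, so this part of the graph is attained. The point $(1,1)$ is attained when $V=U$. For $N\ge2$ the points of the graph above $x_N$ and $x_{N+1}$ are attained by $C_{b,0}$ and $C_{a,0}$. By convexity of $\Omega_{\phi,\rho}$ it remains to attain the point above $z_N$. Take
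$$
C:=(1-\theta)\,C_{b,0}+\theta\, C_{b,w},\qquad \theta:=\tfrac2{N+1}.
$$
Then $Z$ is uniform on $[a,b]$ with probability $\theta$ and equals $b$ otherwise. Hence $\phi(C)=x_N+\frac32\theta w=z_N$, and eq.~\eqref{chord} gives
\[
\rho(C)-r(z_N)=6\EX\bigl[(Z-a)(b-Z)\bigr]=\theta w^2=\frac1{2N^2(N+1)^3}. \qedhere
\]
\end{proof}

\begin{Remark}
In \cite{TST} the vertex of $s$ above $z_N$ is introduced through an ordinal sum of $N$ equal copies of one copula. In our notation this copula is the member $C_{1/2,\,\theta/4}$ of the family for the interval $[\frac14,\frac12]$. Forming the ordinal sum divides $Z$ by $N$, which produces exactly the distribution of $Z$ used above.
\end{Remark}

\subsection{Optimality via folding}

We need the classical Fr\'echet--Hoeffding inequality (see \cite{CSS}): if $A$ and $B$ are bounded non-negative random variables with the same quantile function $q$, then
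\begin{align}\label{FH}
\EX[AB]\ge\int_0^1q(p)\,q(1-p)\,dp .
\end{align}
Indeed, $\EX[AB]=\int_0^\infty\!\int_0^\infty\mathbb P(A>y,B>z)\,dy\,dz$. The integrand is at least $\max\{0,\mathbb P(A>y)+\mathbb P(B>z)-1\}$, with equality for $(A,B)=(q(U),q(1-U))$.

The idea is to fold the real line like an accordion onto $[0,c]$. After folding, the translations by $c$ and by $-c$ become one and the same reflection, and the absolute value in $Z=|U-V|$ disappears. The period $2c$ of the folding map is also the period of the potential in \cite{AR}.

\begin{Lemma}\label{LemFold}
Let $c\in[a,b]$ and $h:=\min\{c-a,b-c\}$. Then every $C\in\C$ satisfies
$$
\EX(Z-c)^2\ge h^2-\frac{4h^3}{3w}.
$$
\end{Lemma}

\begin{proof}
Set $u_0:=\frac12-Nc$ and note that $0\le u_0\le c$ because $c\in[a,b]$. Let $T(u)$ be the distance from $u\in\mathbb R$ to the set $u_0+2c\mathbb Z$. The map $T$ is $1$-Lipschitz and satisfies $T(v\pm c)=c-T(v)$. Choosing the sign $+$ if $U\ge V$ and $-$ otherwise, we get
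\begin{align}\label{fold}
|Z-c|=|U-(V\pm c)|\ge|T(U)+T(V)-c| .
\end{align}
On $[0,2u_0]$ we have $T(u)=|u-u_0|$, and $[2u_0,1]$ consists of $N$ full periods of $T$. For $y\in[0,c]$ it follows that
$$
\mathbb P(T(U)\le y)=2Ny+2\min\{y,u_0\}=\min\Bigl\{\frac ya,\;1-\frac{c-y}{b}\Bigr\}.
$$
So $T(U)$ and $T(V)$ both have the quantile function $q(p)=\max\{ap,\,c-b(1-p)\}$. Writing $q(p)+q(1-p)$ as a maximum of four sums gives
$$
c-q(p)-q(1-p)=\min\{c-a,\;b-c,\;wp,\;w(1-p)\}.
$$
In the expansion of $\EX(T(U)+T(V)-c)^2$ only the term $2\EX[T(U)T(V)]$ depends on $C$. Hence ineqs.~\eqref{fold} and \eqref{FH}, together with $h\le\frac w2$, yield
\[
\EX(Z-c)^2\ge\int_0^1\min\{h,\,wp,\,w(1-p)\}^2\,dp=h^2-\frac{4h^3}{3w}. \qedhere
\]
\end{proof}

\begin{Theorem}[\cite{AR}]\label{ThmExact}
With $\overline\rho$ as in eq.~\eqref{rhobar},
$$
\Omega_{\phi,\rho}=\Bigl\{(x,y):\ -\tfrac12\le x\le1,\ \ \tfrac29\sqrt3\,(1+2x)^{3/2}-1\le y\le\overline\rho(x)\Bigr\}.
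$$
\end{Theorem}

\begin{proof}
Both bounding curves are attained and $\Omega_{\phi,\rho}$ is convex. In view of Theorem~\ref{ThmLower} it remains to show that $\rho(C)\le\overline\rho(x)$ whenever $\phi(C)=x$. This is clear for $x=1$. Otherwise choose $N$ with $x\in[x_N,x_{N+1}]$, define $m,\ell,d$ by \eqref{param}, and let $c$ be the midpoint of $J$. Then $h=\frac d2$, and Lemma~\ref{LemFold} reads
$$
\EX(Z-c)^2\ge\Bigl(1-\frac dw\Bigr)h^2+\frac dw\cdot\frac{h^2}{3}=\int(z-c)^2\,d\nu_{\ell,d}(z).
$$
Since $Z$ and $\nu_{\ell,d}$ have the same mean $m$, this implies $\EX Z^2\ge\int z^2\,d\nu_{\ell,d}(z)$. By Lemma~\ref{LemMom} we conclude that $\rho(C)\le\rho(C_{\ell,d})=\overline\rho(x)$.
\end{proof}

Ansari and Rockel prove in addition that each point of the upper boundary is attained by only one copula. We have not reproved that statement and refer to \cite[Theorem 1.1]{AR}.

\end{document}
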